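# Speed Limits for Data-Normalized Adaptive Filters With Independent Regressors

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how fast an adaptive filter of length $M$ can converge in the mean square when its data nonlinearity is chosen freely, with full knowledge of the regressor distribution. The update is linear in the errors, and its matrix gain is a possibly time-variant function of the last $K<M$ regressors. For iid regressors of any distribution, the rate of the worst-case transient is at least $1-1/(M-K+1)$. For $K=1$, the best rate is found for every distribution, and it equals $1-1/M$ whenever the regressors have a density. For $2\le K<M$, the shape of the density matters. Among distributions that give no mass to hyperplanes and whose directions have full support, the limit can be reached, or even approached, if and only if the directions are distributed as those of a Gaussian vector. Examples show that neither independence nor full support can be dropped.**

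***Index Terms*—Adaptive filter, affine projection, convergence rate, data nonlinearity, Gaussian characterization, transient analysis.**

## I. INTRODUCTION

The speed of an adaptive filter depends on how it processes its regressors. Al-Naffouri and Sayed [1] showed that, for iid regressors of any distribution, a matrix data nonlinearity $H[u_i]$ leads to a linear state-space model for the learning curve. The spectral radius of their matrix $F=I-\mu A+\mu^2B$ is the convergence rate. Since both the nonlinearity and the distribution are arbitrary in that model, it invites a question. *How small can the rate be made by the choice of nonlinearity, and which distributions allow the smallest value?*

Earlier work deals mostly with prescribed families. Douglas and Meng [2] optimized scalar functions of the regressor norm. The affine projection algorithm (APA) [3], which uses several past regressors, was analyzed under simplifying assumptions in [4], [5]. The closest lower bound that we know is due to Gower and Richtárik [6, Lemma 4.2]: independent projections, orthogonal in a fixed metric and using one equation each, have rate at least $1-1/M$. That bound covers neither general gains, such as the oblique projections of [7], nor overlapping data windows. In control theory, optimal rates of stochastic systems are studied through Riccati maps [8], [9], which in general have to be evaluated numerically.

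Here we treat all gains with a given window at once. The main tool is an inequality between the mean dimensions of two null spaces. The gain enters it through two log-determinants, which cancel because a cyclic shift of the window preserves its distribution.

### A. Contributions of the Work

Items a)–c) concern iid regressors and $1\le K<M$.

a) Section II gives a lower bound that holds for every distribution and at every iteration (Theorem 1). Section III deduces that whitened APA is exactly optimal for Gaussian regressors.

b) Section IV finds the best rate of memoryless nonlinearities for every distribution (Theorem 2). A constant matrix divided by a scalar suffices to approach it. The construction adapts the scatter normalization of Tyler [10] and Forster [11].

c) Section V shows that, for $K\ge2$ and under two nondegeneracy assumptions, every distribution with non-Gaussian directions is strictly slower than the Gaussian, however the filter is tailored to it (Theorem 3).

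d) Section VI tests the assumptions. In particular, a memoryless filter on a tapped delay line can have an arbitrarily small rate for suitable iid inputs.

### B. Notation

All data are real. Regressors are rows, weight vectors are columns, and $u$ denotes a generic regressor. We write $\|x\|_\Sigma^2=x^T\Sigma x$ and use the spectral norm for matrices. The common null space of a list of rows is $\ker(\cdot)$, which is $\mathbb R^M$ for the empty list. Throughout,
$$1\le K<M,\qquad m\triangleq M-K+1\ge2 .$$

### C. Data Nonlinearities With a Finite Window

Let $d(i)=u_iw^o+v(i)$. We use the following assumptions.

**AN.** The noise is zero-mean and independent of the regressor sequence.

**AI.** The regressors $u_i$ are iid.

Stack $u_i,\dots,u_{i-K+1}$ into a matrix $U_i$ and the corresponding measurements into a vector $d_i$, with data of negative index set to zero. A *window-$K$ filter* is a recursion
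$$w_{i+1}=w_i+G_i[U_i]\,(d_i-U_iw_i),\qquad i\ge0, \tag{1}$$
where the $G_i$ are measurable $M\times K$ matrix functions. They may depend on the distribution of $u$.

The choice $K=1$ and $G_i=\mu H[u_i]u_i^T$ gives the memoryless filters of [1], including LMS, NLMS, and the sign-regressor algorithm. Larger $K$ covers APA and block algorithms. Error nonlinearities and gains with unlimited memory, such as that of RLS, lie outside (1).

Define
$$T_i=I-G_i[U_i]U_i,\qquad \Phi_n=T_{n-1}\cdots T_0 .$$
As part of the definition of a filter, we require each product $T_i\cdots T_j$ to have finite second moments.

Given the regressors, the weight error $\tilde w_n=w^o-w_n$ has mean $\Phi_n\tilde w_0$. Hence
$$E\|\tilde w_n\|_\Sigma^2\ge E\|\Phi_n\tilde w_0\|_\Sigma^2, \tag{2}$$
with equality in the absence of noise. The *rate* of the filter is
$$\limsup_{n\to\infty}\left(E\|\Phi_n\|^2\right)^{1/n},$$
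and $\rho_K$ denotes its infimum over all window-$K$ filters. The rate describes the transient only, not the steady-state error.

## II. DIMENSION RELATION

### A. Algebra of Shorted Matrices

Let $X>0$, and let the columns of $N$ be an orthonormal basis of a subspace $S$. The shorted matrix [13] is
$$X_S\triangleq N(N^TX^{-1}N)^{-1}N^T .$$
The following standard properties are verified by changing variables so that $X=I$, in which case $X_S$ is an orthogonal projector.

1) **Variational form.** For every $a$,
$$a^TX_Sa=\max_{x\in S}\,(2a^Tx-x^TX^{-1}x). \tag{3}$$
Thus $X_S$ increases with $S$, and $X_S\le X$.

2) **Fixed subspaces.** If $Tx=x$ on $S$, then $TXT^T\ge TX_ST^T=X_S$. Equality holds when $T$ is the $X^{-1}$-orthogonal projector onto $S$.

3) **Trace.** $\operatorname{Tr}(X^{-1}X_S)=\dim S$.

4) **One more constraint.** If $Y=X_V$, $S=V\cap\ker u$, and $uYu^T>0$, then
$$X_S=Y-\frac{Yu^TuY}{uYu^T}.$$

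### B. Stationary Variance Inequality

Fix a filter, and suppose that
$$E[\Phi_n^T\Sigma\Phi_n]<r^n\Sigma \tag{4}$$
for some $n\ge1$, $\Sigma>0$, and $r>0$. We first turn (4) into an inequality that involves neither the gain nor the time index.

Run the filter on a two-sided iid sequence, restarting its gain schedule and clearing its data window at each multiple of $n$. The resulting $T_i$ is a function of $u_{i-K+1},\dots,u_i$, and it fixes every vector in their null space. Different periods are independent.

Put $\Phi_{i,j}=T_{i-1}\cdots T_j$, with $\Phi_{i,i}=I$. This product consists of whole periods and at most two partial ones. By (4), there are constants $C$ and $0<r_0<r$ such that $E\|\Phi_{i,j}\|^2\le Cr_0^{\,i-j}$.

Let $\theta_i=(u_{i-K+1},\dots,u_{i-1})$. As in the theory of jump systems [8], introduce the conditional moments
$$X_i(\theta_i)=\sum_{j\le i}r^{j-i}\,E[\Phi_{i,j}\Phi_{i,j}^T\mid\theta_i].$$
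The functions $X_i(\cdot)$ are integrable, periodic in $i$, and bounded below by $I$. Since $u_i$ is independent of the past, conditioning first on $(\theta_i,u_i)$ gives
$$rX_{i+1}(\theta_{i+1})=rI+E[T_iX_i(\theta_i)T_i^T\mid\theta_{i+1}].$$

Now write
$$\theta=(u_1,\dots,u_{K-1}),\quad\theta'=(u_2,\dots,u_K),\quad S_0=\ker(u_1,\dots,u_K).$$
Property 2) and stationarity yield
$$E[X_i(\theta)_{S_0}\mid\theta']\le rX_{i+1}(\theta'). \tag{5}$$

To remove the index $i$, form the parallel sum
$$X(\cdot)\triangleq\Big(\sum_{i=0}^{n-1}X_i(\cdot)^{-1}\Big)^{-1},\qquad I/n\le X\le X_0. \tag{6}$$
Given a vector $a$, set $a_i=X_{i+1}(\theta')^{-1}X(\theta')a$ for $0\le i<n$. These vectors depend only on $\theta'$, and they sum to $a$ because $X_n=X_0$. The maximum of a sum is at most the sum of the maxima, so (3) gives
$$a^TX(\theta)_{S_0}a\le\sum_i a_i^TX_i(\theta)_{S_0}a_i .$$
By (5), the conditional mean of the right-hand side is at most
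$$r\sum_i a_i^TX_{i+1}(\theta')a_i=r\,a^TX(\theta')a .$$
Therefore
$$E[X(\theta)_{S_0}\mid\theta']\le rX(\theta'). \tag{7}$$

### C. Cancellation by a Cyclic Shift

For a fixed subspace $W$, define
$$D_k(W)\triangleq E\dim\big(W\cap\ker(u_1,\dots,u_k)\big),$$
and put $V=W\cap\ker\theta'$ and $S=W\cap S_0$. Inequality (7) remains true with $S$ in place of $S_0$. Multiply it on the left by the $X(\theta')^{-1}$-orthogonal projector onto $V$, and on the right by its transpose. Since $S\subset V$, we get
$$E[X(\theta)_S\mid\theta']\le rX(\theta')_V. \tag{8}$$

With $N$ an orthonormal basis of $S$, define
$$Z\triangleq\big(N^TX(\theta)^{-1}N\big)^{-1}\big(N^TX(\theta')^{-1}N\big).$$
Its eigenvalues $z_j$ are positive. Taking the trace of (8) against $X(\theta')^{-1}$ and averaging gives
$$E\operatorname{Tr}Z\le rD_{K-1}(W). \tag{9}$$

Next, let $\ell(\theta,S)=\ln\det(N^TX(\theta)^{-1}N)$, taken as zero if $S=\{0\}$. This quantity does not depend on the choice of $N$, and it is integrable by (6). The cyclic shift
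$$(u_1,\dots,u_K)\mapsto(u_2,\dots,u_K,u_1)$$
preserves the joint distribution, leaves $S$ unchanged, and turns $\theta$ into $\theta'$. Hence
$$E\ln\det Z=E\,\ell(\theta',S)-E\,\ell(\theta,S)=0 .$$
Combining this with (9), we arrive at the *dimension relation*
$$rD_{K-1}(W)-D_K(W)\ \ge\ E\sum_j(z_j-1-\ln z_j)\ \ge\ 0. \tag{10}$$

Thus (4) forces $r\ge\gamma_K$, where
$$\gamma_K\triangleq\sup_{W:\,D_{K-1}(W)>0}\frac{D_K(W)}{D_{K-1}(W)}. \tag{11}$$
For $W=\mathbb R^M$ we have $D_K\ge D_{K-1}-1$ and $D_{K-1}\ge m$, so $\gamma_K\ge1-1/m$.

Finally, $E[\Phi_n^T\Sigma\Phi_n]<\gamma_K^n\Sigma$ is impossible, since it would imply (4) for some $r<\gamma_K$. Together with (2), this proves the first result.

**Theorem 1 (Speed Limit):** Assume AN and AI. For every window-$K$ filter, every $n\ge1$, and every $\Sigma>0$, there is an initial error $\tilde w_0\neq0$ such that
$$E\|\tilde w_n\|_\Sigma^2\ge\gamma_K^n\,\|\tilde w_0\|_\Sigma^2 .$$
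Moreover,
$$\rho_K\ge\gamma_K\ge1-\frac1{M-K+1}. \tag{12}$$
◇

## III. GAUSSIAN REGRESSORS

We say that $u$ has *Gaussian directions* if the line it spans is distributed as the line spanned by an $\mathcal N(0,R)$ vector, for some $R>0$. For such data, consider whitened APA with unit step size:
$$G_i[U_i]=R^{-1}U_i^T(U_iR^{-1}U_i^T)^\dagger. \tag{13}$$
Its rate follows from an elementary calculation.

In the variables $R^{1/2}\tilde w_i$ and $u_iR^{-1/2}$, the matrix $T_i$ is the orthogonal projector onto $\ker U_i$. For $i\ge K-1$, the noise-free error lies in the $m$-dimensional space $\ker\theta_i$. The update removes its component along the projection of $u_i^T$ onto that space. Given the past, this projection spans a uniformly distributed line in $\ker\theta_i$. Hence, in the original variables,
$$E\|\Phi_{i+1}x\|_R^2=\Big(1-\frac1m\Big)E\|\Phi_ix\|_R^2 .$$

By Theorem 1, $\rho_K=1-1/m$ for Gaussian directions. No window-$K$ filter, time-variant or not, has a better rate than (13).

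## IV. MEMORYLESS NONLINEARITIES

For $K=1$, definition (11) becomes $\gamma_1=1-\delta_*$, with
$$\delta_*\triangleq\inf_{W\ne\{0\}}\frac{P(uW\ne\{0\})}{\dim W}. \tag{14}$$
We show that this bound is exact for every distribution. Consider
$$\mu H[u]=\frac{X}{uXu^T},\qquad X>0, \tag{15}$$
with no update when $u=0$. All integrands in this section are taken as zero on that event. Direct expansion gives
$$\|T_ia\|_{X^{-1}}^2=\|a\|_{X^{-1}}^2-\frac{(u_ia)^2}{u_iXu_i^T}. \tag{16}$$
The rate is therefore at most one, which settles the case $\delta_*=0$.

Otherwise, fix $0<\delta<\delta_*$ and consider the following variant of the objective behind [10], [11]:
$$\psi(X)=E\ln\frac{uXu^T}{\|u\|^2}-\delta\ln\det X,\qquad X\ge I .$$
This function is continuous. We claim that it tends to infinity with $\|X\|$.

Let $X_k$ have eigenvalues $e^{t_{k,1}}\ge\dots\ge e^{t_{k,M}}\ge1$, with $t_{k,1}\to\infty$. Along a subsequence, the corresponding orthonormal eigenvectors converge to $b_1,\dots,b_M$, and $t_{k,j}/t_{k,1}\to\tau_j$. Put $\tau_{M+1}=0$ and $W_j=\operatorname{span}(b_1,\dots,b_j)$. Keeping only the first eigenvector for which $ub_j\ne0$, we find
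$$\liminf_k\frac1{t_{k,1}}\ln\frac{uX_ku^T}{\|u\|^2}\ge\sum_j(\tau_j-\tau_{j+1})\,\mathbf 1\{uW_j\neq\{0\}\}.$$
The logarithms are nonnegative, so Fatou's lemma gives
$$\liminf_k\frac{\psi(X_k)}{t_{k,1}}\ge\sum_j(\tau_j-\tau_{j+1})\,j\,(\delta_*-\delta)\ge\delta_*-\delta>0 .$$
This proves the claim.

Hence $\psi$ has a minimizer $X$. For any $a$, the derivative of $\psi(X+taa^T)$ at $t=0^+$ is nonnegative, that is,
$$E\frac{(ua)^2}{uXu^T}\ge\delta\,\|a\|_{X^{-1}}^2 .$$
By (16) and AI, the filter (15) has rate at most $1-\delta$. Letting $\delta\uparrow\delta_*$ proves the following.

**Theorem 2 (Best Memoryless Rate):** Under AI, for every regressor distribution,
$$\rho_1=1-\inf_{W\ne\{0\}}\frac{P(uW\ne\{0\})}{\dim W}.$$
The time-invariant nonlinearities (15) approach this rate. In particular, $\rho_1=1-1/M$ whenever $u$ has a density. ◇

When the distribution is known, the full freedom of a matrix function $H[u]$ thus gives no better limit than NLMS in a suitable fixed metric.

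## V. NONLINEARITIES WITH MEMORY

By Theorem 2, all densities are equally fast when $K=1$. We now show that this fails for every $2\le K<M$. We use two further assumptions, both satisfied by any density that is positive near the origin.

**AH.** $P(ua=0)=0$ for every $a\ne0$.

**AS.** The line spanned by $u$ falls in every nonempty open set of lines with positive probability.

Under AI and AH, any $M$ regressors are almost surely linearly independent.

### A. An Achievable Rate

We use the following result of Auderset, Mazza, and Ruh [12, Theorems 1 and 2]. Let $S$ be a random subspace of fixed dimension $0<p<M$. Suppose that $E\dim(S\cap W)<(p/M)\dim W$ for all nonzero proper subspaces $W$. Then, for some $X>0$, the $X^{-1}$-orthogonal projector onto $S$ has mean $(p/M)I$.

Under AH, $\dim(S_0\cap W)=\max(\dim W-K,0)$ almost surely, so the result applies to $S_0$ with $p=M-K$. Use the gain $XU_i^T(U_iXU_i^T)^{-1}$ at the end of each block of $K$ samples, and zero gain otherwise. Each block multiplies the mean $X^{-1}$-weighted energy of the noise-free error by $1-K/M$. Hence
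$$\rho_K\le(1-K/M)^{1/K}. \tag{17}$$
For $K=1$, this shows that the rate in Theorem 2 is attained under AH.

### B. Local Consequences of Equality

For the rest of this section, assume $K\ge2$, AH, AS, and $\rho_K=1-1/m$. We do not assume that any filter attains this value.

Call a positive-definite quadratic form $q$ on an $m$-dimensional subspace *balanced* if
$$E\,\frac{(ua_1)^2}{(ua_1)^2+\dots+(ua_m)^2}=\frac1m \tag{18}$$
for every $q$-orthonormal basis $a_1,\dots,a_m$. Positive multiples of a balanced form are balanced.

Take $r_k>1-1/m$ with $r_k\to1-1/m$. For each $k$, some filter satisfies (4) with $r=r_k$, $\Sigma=I$, and some $n$. Let $X^{(k)}$ be the corresponding function (6), and take $W=\mathbb R^M$, so that $V=\ker\theta'$ and $S=S_0$.

The left-hand side of (10) is $mr_k-(m-1)$, which tends to zero. After passing to a subsequence, all eigenvalues of $Z$ therefore tend to one almost surely. Equivalently,
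$$(1-\epsilon_k)X^{(k)}(\theta')_S\le X^{(k)}(\theta)_S\le(1+\epsilon_k)X^{(k)}(\theta')_S,\qquad\epsilon_k\to0, \tag{19}$$
where $\epsilon_k$ depends on $u_1,\dots,u_K$.

Call a linearly independent tuple $\theta'$ *good* if (8) holds at $\theta'$ for every $k$, and (19) holds for almost every $u_1$. By Fubini's theorem, almost every tuple is good.

Fix a good $\theta'$, and put
$$Y_k=X^{(k)}(\theta')_V,\qquad c_k(\theta')=\operatorname{Tr}Y_k .$$
Let $Y$ be the limit of $Y_k/c_k(\theta')$ along any convergent subsequence. Since $\operatorname{Tr}Y=1$, AH gives $Y^{1/2}u_1^T\ne0$ almost surely. Let $p$ be the unit vector in that direction. By property 4) and (19), along the same subsequence,
$$Y_k^{-1/2}X^{(k)}(\theta)_SY_k^{-1/2}\to I-pp^T$$
as operators on $V$, for almost every $u_1$.

These operators are nonnegative, and their means are at most $r_kI$ by (8). Fatou's lemma gives $E[pp^T]\ge I/m$ on $V$. Both sides have unit trace, so
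$$E[pp^T]=I/m\quad\text{on }V. \tag{20}$$

Since $p$ lies in the range of $Y$, it follows that $Y$ is invertible on $V$. The orthonormal bases of the form $x^TY^{-1}x$ are the images under $Y^{1/2}$ of Euclidean orthonormal bases of $V$. Thus (20) says that this form is balanced.

### C. Construction of a Common Weighting

Fix one realization $y_1,y_2,\dots$ of an iid regressor sequence with the following almost-sure properties. From here on, a tuple means an ordered list of distinct members of this sequence.

- Any $M$ members are linearly independent.
- The lines spanned by the members are dense (by AS).
- Every $(K-1)$-tuple is good.
- Every $K$-tuple satisfies (19).

There are countably many tuples. By a diagonal argument and Section V-B, we may pass to a subsequence along which, for every $(K-1)$-tuple $\theta$, the forms
$$x\mapsto c_k(\theta)\,x^TX^{(k)}(\theta)^{-1}x,\qquad x\in\ker\theta,$$
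converge to a balanced form.

Call two tuples *adjacent* if they are the head and the tail of a tuple with one more entry. For adjacent $\theta,\theta'$, choose $x\neq0$ in their common null space, which has dimension $m-1\ge1$. By (19),
$$\frac{x^TX^{(k)}(\theta')^{-1}x}{x^TX^{(k)}(\theta)^{-1}x}\to1 .$$
Hence $c_k(\theta')/c_k(\theta)$ has a finite positive limit.

Any two tuples are joined by a chain of adjacent ones: shift in $K-1$ unused members, and then shift in the target. We can therefore normalize all the forms by $c_k(\theta_*)$, for one fixed tuple $\theta_*$, and define
$$q_\theta(x)=\lim_k c_k(\theta_*)\,x^TX^{(k)}(\theta)^{-1}x,\qquad x\in\ker\theta .$$
Each $q_\theta$ is balanced, and the forms of adjacent tuples agree on their common domain. By Appendix A, they are all restrictions of a single quadratic form $q$ on $\mathbb R^M$.

### D. Identification of the Distribution

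The spaces $\ker\theta$ are dense among the $m$-dimensional subspaces, and $q$ is positive definite on each of them. Hence $q\ge0$.

By Gram–Schmidt orthonormalization, every $q$-orthonormal family $a_1,\dots,a_m$ is a limit of $q$-orthonormal bases of such spaces. Assumption AH and dominated convergence then extend (18) to all these families.

Suppose that $q(z)=0$ for some $z\ne0$. Since $q\ge0$, the family $a_1+tz,a_2,\dots,a_m$ is also $q$-orthonormal for every $t$. As $t\to\infty$, the left-hand side of (18) tends to one by AH. This contradicts $m\ge2$.

Thus $q(x)=x^TRx$ for some $R>0$. Let $\nu$ be the distribution of $\pm uR^{-1/2}/\|uR^{-1/2}\|$, with an independent fair sign. Then (18) reads
$$\int f(xO)\,d\nu(x)=\frac1m\ \ \text{for every orthogonal }O,\qquad f(x)=\frac{x_1^2}{x_1^2+\dots+x_m^2}. \tag{21}$$
Appendix B shows that, because $2\le m<M$, this forces $\nu$ to be uniform. So $u$ has Gaussian directions. The converse was shown in Section III, and the following theorem is proved.

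**Theorem 3 (Only Gaussian Directions Reach the Limit):** Assume AI and AH, and let $2\le K<M$. Then
$$1-\frac1{M-K+1}\ \le\ \rho_K\ \le\ \Big(1-\frac KM\Big)^{1/K}.$$
If AS also holds, the first inequality is an equality if and only if $u$ has Gaussian directions. In that case, the filter (13) attains it. ◇

For instance, let $u$ be uniform on the cube $[-1,1]^M$. Its direction has density proportional to $\|x\|_\infty^{-M}$ on the sphere. This density is not smooth, so the directions are not Gaussian. The best memoryless rate is then the same as for Gaussian data, whereas the best rate for each $2\le K<M$ is strictly worse.

## VI. EXAMPLES

### A. A Sinusoidal Regressor

Assumption AS cannot be removed from Theorem 3. Take $M=3$, $K=2$, and
$$u_i=(1,\cos t_i,\sin t_i),$$
with the $t_i$ iid and uniform on $[0,2\pi)$. Then AH holds. The regressors lie on a cone, so their directions are not Gaussian.

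For $i\ge1$, the null space of $U_i$ is almost surely spanned by
$$s_i=\Big(-\cos\tfrac{t_i-t_{i-1}}2,\ \cos\tfrac{t_i+t_{i-1}}2,\ \sin\tfrac{t_i+t_{i-1}}2\Big)^T .$$
Let $J=\operatorname{diag}(0,1,1)$, $T_0=I$, and $T_i=s_is_i^TJ$. Since $T_is_i=s_i$, these matrices arise from the gain $G_i=(I-T_i)U_i^\dagger$.

Now $s_{i+1}^TJs_i=\cos\frac{t_{i+1}-t_{i-1}}2$, and its square has conditional mean $1/2$ given $t_0,\dots,t_i$. The rate is therefore $1/2$, which equals the bound (12).

### B. A Tapped Delay Line

Assumption AI cannot be removed from Theorem 1. Let
$$u_i=(x(i),\dots,x(i-M+1)),\qquad x(i)=\pm e^{L\xi(i)},$$
where the signs are fair, the $\xi(i)$ are uniform on $[0,1]$, and all are independent. This input is white and bounded, and $u_i$ has a density. Independent regressors with the same distribution would have $\rho_1=1-1/M$.

Use the memoryless filter of [14] that updates only the tap $j$ holding the entry of largest magnitude:
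$$T_i=I-e_ju_i/u_{i,j},\qquad\|T_i\|\le C\triangleq1+\sqrt M .$$
Here $e_j$ is the $j$th coordinate vector. As $L\to\infty$, $T_i\to I-e_je_j^T$ almost surely.

Split the times $0,\dots,kM-1$ into $k$ blocks of length $M$. Suppose that the maximum of $\xi$ over some interior block exceeds the maxima over both neighboring blocks. The maximizing sample is then selected at each of the $M$ taps in turn, so $\Phi_{kM}\to0$.

Exactly $2^{k-1}$ of the $k!$ equally likely orderings of the block maxima have no interior peak. By bounded convergence, $E\|\Phi_{kM}\|^2\le2^k/k!$ for all large $L$. Products over $kM$ steps that are separated by gaps of $M$ steps are independent. The rate is therefore at most
$$\big(C^{2M}2^k/k!\big)^{1/((k+1)M)},$$
which tends to zero as $k\to\infty$. For every $M$, the rate of this filter thus tends to zero as $L\to\infty$.

## VII. CONCLUDING REMARKS

For iid regressors, no data nonlinearity with window $K<M$ has a rate below $1-1/(M-K+1)$. Without memory, every density reaches this limit. With memory, and under AH and AS, only Gaussian directions do. We have not determined $\rho_K$ for general non-Gaussian data when $K\ge2$. Theorem 3 brackets it and shows that the lower bound is strict, but it does not quantify the gap.

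## APPENDIX A
## GLUING THE QUADRATIC FORMS

**Lemma:** Let $\mathcal V$ be a Euclidean space of dimension at least three. Let $\mathcal A$ be a set of linear functionals on $\mathcal V$, any three of them linearly independent, whose multiples are dense in the dual space. For each $a\in\mathcal A$, let $s_a$ and $t_a$ be quadratic forms on $H_a=\ker a$. Suppose that $s_a=t_c$ on $H_a\cap H_c$ whenever $a\ne c$. Then one quadratic form on $\mathcal V$ restricts to all of them.

*Proof:* A quadratic form that vanishes on a hyperplane is divisible by the functional defining it. Consequently, a form that vanishes on two distinct hyperplanes is a multiple of the product of their functionals, and one that vanishes on three is zero.

We first show that $s_a=s_{a'}$ on $H_a\cap H_{a'}$ for $a\neq a'$. The functional $b=a+a'$ is not proportional to any member of $\mathcal A$. Choose $c_j\in\mathcal A$ whose lines converge to the line of $b$. For each fixed $a''\in\mathcal A$, we then have $c_j\ne a''$ for large $j$, and
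$$H_{c_j}\cap H_{a''}\to H_b\cap H_{a''} .$$

Extend $t_{c_j}$ to $\mathcal V$ by composing it with the orthogonal projector onto $H_{c_j}$. These extensions are bounded. Otherwise, after division by their norms, a subsequence would converge to a form that is nonzero on $H_b$ but vanishes on every $H_b\cap H_{a''}$. By density, these intersections include three distinct hyperplanes of $H_b$, which is impossible.

Any $x\in H_a\cap H_{a'}$ lies in $H_b$. It is therefore a limit of points $x_j\in H_a\cap H_{c_j}$, and also of points $x_j'\in H_{a'}\cap H_{c_j}$. Then
$$s_a(x_j)-s_{a'}(x'_j)=t_{c_j}(x_j)-t_{c_j}(x'_j)\to0,$$
so $s_a(x)=s_{a'}(x)$.

Now pick distinct $a_1,a_2,a_3\in\mathcal A$. We subtract three global forms in turn from all the $s_a$ and $t_a$.

1) Subtract any extension of $s_{a_1}$, so that $s_{a_1}=0$.
2) Then $s_{a_2}=a_1l$ on $H_{a_2}$, for some linear $l$. Subtract $a_1l$.
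3) Then $s_{a_3}=\kappa a_1a_2$ on $H_{a_3}$, for some constant $\kappa$. Subtract $\kappa a_1a_2$.

At this point $s_{a_1},s_{a_2},s_{a_3}$ are zero. Every other $s_a$ vanishes on three distinct hyperplanes of $H_a$, and so it is zero. The same argument then applies to every $t_c$. The sum of the three subtracted forms is the required form. ∎

To apply the lemma in Section V-C, suppose that forms $q_\theta$ are given for all tuples of length $k$, where $1\le k\le K-1$, and that adjacent forms agree. For a tuple $\eta$ of length $k-1$, let $\mathcal V=\ker\eta$, which has dimension $M-k+1\ge3$. Let $\mathcal A$ consist of the remaining $y_j$ restricted to $\mathcal V$. Their multiples are dense, and any three of them are independent because $k+2\le M$.

The lemma, with $s_a=q_{(a,\eta)}$ and $t_c=q_{(\eta,c)}$, produces a form $q_\eta$ on $\ker\eta$. The forms obtained for the head and the tail of a $k$-tuple $\theta$ both restrict to $q_\theta$. Hence adjacent forms agree at length $k-1$ as well. Descending to the empty tuple gives $q$.

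## APPENDIX B
## CONDITION (21) FORCES UNIFORMITY

Let $h$ be a spherical harmonic of degree $2k\ge2$. Let $P_{2k}$ be the corresponding Gegenbauer polynomial, normalized by $P_{2k}(1)=1$. We use the standard mean-value property [15]: the average of $h$ over the unit vectors having inner product $t$ with a given unit vector $z$ is $P_{2k}(t)h(z)$.

For Haar-distributed $O$ and unit rows $x,y$, conditioning on $xO$ then gives
$$E_O[f(xO)h(yO)]=\langle f,h\rangle\,P_{2k}(xy^T),$$
where $\langle\cdot,\cdot\rangle$ refers to the uniform distribution on the sphere. Multiply (21) by $h(yO)$ and average over $O$. Since $h$ has zero mean,
$$\langle f,h\rangle\int P_{2k}(xy^T)\,d\nu(x)=0\quad\text{for all }y. \tag{22}$$

Choose $h(x)=\operatorname{Re}(x_2+\mathrm{i}x_M)^{2k}$, and recall that $2\le m<M$. For a standard Gaussian vector $z$, the number $E[f(z)h(z)]$ is a positive multiple of $\langle f,h\rangle$. Write
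$$f(z)=\int_0^\infty z_1^2\,e^{-t(z_1^2+\dots+z_m^2)}\,dt .$$
The exponential changes the variance of $z_1,\dots,z_m$ to $s=1/(1+2t)$ and contributes a factor $s^{m/2}$. Under the changed distribution, $z_2+\mathrm{i}z_M$ has moment-generating function $e^{(s-1)\lambda^2/2}$. Consequently,
$$E[f(z)h(z)]=(2k-1)!!\int_0^\infty s^{m/2+1}(s-1)^k\,dt\ne0,$$
because the integrand has constant sign.

The functions $x\mapsto P_{2k}(xy^T)$ span the harmonics of degree $2k$. By (22), $\nu$ annihilates every even harmonic of positive degree. By symmetry, it also annihilates the odd ones. Since the harmonics span a dense subspace of the continuous functions on the sphere, $\nu$ is uniform. ∎
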